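\documentclass[leqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\s}{\sigma}
\newcommand{\hS}{\hat\Sigma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title[The NTK with or without biases]{Positivity and Universality of the Neural Tangent Kernel, with or without Biases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Carvalho, Costa, Mour\~ao and Oliveira proved that the Neural Tangent Kernel (NTK) of an infinitely wide feedforward network with biases is strictly positive definite whenever the activation $\s$ is not a polynomial. We determine, at every depth, exactly when the biases can be dropped. With two or more hidden layers the only possible obstruction is a scaling symmetry $\s(\lambda t)=\kappa\,\s(t)$. In particular, GELU, SiLU, ELU, softplus and sigmoid networks need no biases. With biases, or with at least two hidden layers, we also show that a strictly positive definite NTK is positive on signed measures, and hence universal. Finally, we bound the smallest eigenvalue from below for arbitrary non-polynomial activations. The proofs rest on a universal approximation theorem for networks without biases.
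\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Gradient descent on a very wide neural network is governed by the Neural Tangent Kernel (NTK) \cite{Jacot}. If the matrix of this kernel over the training inputs is strictly positive definite, then a wide enough network fits arbitrary labels. Its smallest eigenvalue controls the speed of convergence and the width that is needed \cite{Du}.

For feedforward networks, the most general positivity theorem we know is that of Carvalho, Costa, Mour\~ao and Oliveira \cite{CCMO}. It covers every depth and every non-polynomial activation, provided the network has biases. Without biases they assume that no two inputs are proportional. Some such restriction is unavoidable for ReLU and $\tanh$, and also for GELU or softplus when there is one hidden layer.

We will show that a second hidden layer removes the restriction altogether, unless the activation has a scaling symmetry. We then obtain the complete list of activations and depths for which the theorem of \cite{CCMO} holds without biases. We also strengthen its conclusion in two ways: positivity extends from finite training sets to signed measures, and it comes with a lower bound for the smallest eigenvalue. No extra regularity is asked of the activation.

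\subsection{Feedforward networks and their kernels}

We use the setting of \cite{CCMO}. A network of depth $L$ on $\R^n$, $n=n_0$, has $L-1$ hidden layers and is defined by
\[
f^{(1)}(x)=\frac{1}{\sqrt{n_0}}W^{(0)}x+\beta b^{(0)},\qquad
f^{(\ell+1)}(x)=\frac{1}{\sqrt{n_\ell}}W^{(\ell)}\s\big(f^{(\ell)}(x)\big)+\beta b^{(\ell)} .
\]
The choice $\beta=0$ switches the biases off. As the widths and parameters vary, the scalar functions computed at depth $\ell$ form the linear space $\F_\ell$ given by
\[
\F_1=\{x\mapsto w^\intercal x+\beta b\},\qquad
\F_{\ell+1}=\spn\big(\{\s\circ f: f\in\F_\ell\}\cup\{\beta\}\big).
\]

At initialization the weights and biases are independent centered Gaussians with variances $\rho_W^2,\rho_b^2>0$. For a positive semi-definite kernel $K$ and a function $g$, write
\[
K^g(x,y)=\E_{f\sim K}\big[g(f(x))\,g(f(y))\big],
\]
where $f\sim K$ is the centered Gaussian process with covariance $K$. The infinite width NTK $\Theta^{(L)}$ is determined by the recurrences
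\begin{align*}
\hS^{(1)}(x,y)&=\tfrac{\rho_W^2}{n}\,x^\intercal y+\rho_b^2\beta^2, &
\hS^{(\ell+1)}&=\rho_W^2\,(\hS^{(\ell)})^{\s}+\rho_b^2\beta^2,\\
\Theta^{(1)}(x,y)&=\tfrac1n\,x^\intercal y+\beta^2, &
\Theta^{(\ell+1)}&=\rho_W^2\,\Theta^{(\ell)}\,(\hS^{(\ell)})^{\dot\s}+\Sigma^{(\ell+1)},
\end{align*}
where $\Sigma^{(\ell+1)}=(\hS^{(\ell)})^\s+\beta^2$. By the Schur product theorem, $\Theta^{(L)}-\Sigma^{(L)}$ is positive semi-definite. For a set $X=\{x_1,\dots,x_N\}$ of distinct points we write $K_X=[K(x_i,x_j)]_{i,j}$.

In all statements about kernels, $\s$ is continuous and almost everywhere differentiable, with $\dot\s:=0$ where the derivative does not exist, and
\begin{equation}\label{eq:standing}
\int_\R\big(\s(t)^2+\dot\s(t)^2\big)e^{-\varepsilon t^2}\,dt<\infty\qquad\text{for all }\varepsilon>0 .
\end{equation}
Condition \eqref{eq:standing} only says that $\Theta^{(2)}(x,x)$ is finite for all $x$, so it is implicit in \cite{CCMO}.

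\subsection{Main results}

Call a finite signed Borel measure $\mu$ on $\R^n$ \emph{admissible} if it has bounded support, or if $\s$ has polynomial growth and $|\mu|$ has finite moments of all orders. We say that $\mu$ is \emph{carried by} $S$ if $|\mu|(\R^n\setminus S)=0$.

\begin{definition}
Let $S\subset\R^n$ be a Borel set. A kernel $K$ is \emph{strictly positive definite} on $S$ if $K_X$ is strictly positive definite for all finite $X\subset S$. It is \emph{integrally strictly positive definite} on $S$ if
\[
\iint K(x,y)\,d\mu(x)\,d\mu(y)>0
\]
for every admissible $\mu\ne0$ carried by $S$ with $\int K(x,x)^{1/2}d|\mu|<\infty$.
\end{definition}

The first property is the case of finitely supported $\mu$ in the second. To measure how far $\s$ is from being a polynomial, let $Z$ be a standard Gaussian and put, for $q>0$,
\[
E_N(q)=\min\Big\{\E\big(\s(\sqrt q\,Z)-p(Z)\big)^2:\ p\text{ a polynomial of degree}<N-1\Big\}.
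\]
This number is positive for all $N$ when $\s$ is not a polynomial.

\begin{theorem}[Networks with biases]\label{thm:bias}
Let $\beta\neq0$ and $L\ge2$, and let $\s$ be non-polynomial.
\begin{enumerate}[(a)]
\item $\Theta^{(L)}$ is integrally strictly positive definite on $\R^n$.
\item For every compact $C\subset\R^n$ there are $c,q>0$ such that, for all $N$ and all $X=\{x_1,\dots,x_N\}\subset C$,
\begin{equation}\label{eq:bound}
\lambda_{\min}\big(\Theta^{(L)}_X\big)\ \ge\ c^N\,E_N(q)\,\min_i\prod_{j\ne i}|x_i-x_j|^2 .
\end{equation}
\end{enumerate}
\end{theorem}

For smooth activations, the last factor in \eqref{eq:bound} gives the true order of $\lambda_{\min}$ on every collinear configuration, up to constants depending on $N$ (Proposition~\ref{prop:sharp}). So this factor cannot be improved in general.

To remove the biases we introduce, for non-constant $\s$, the group of \emph{scaling symmetries}
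\[
\Gamma=\{\lambda\neq0:\ \text{there is a number }\chi(\lambda)\text{ with }\s(\lambda t)=\chi(\lambda)\s(t)\text{ for all }t\}.
\]
If $\s(0)=0$, every network without biases vanishes at the origin. We therefore put $\Omega=\R^n\setminus\{0\}$ if $\s(0)=0$, and $\Omega=\R^n$ otherwise. A Borel set $S\subset\Omega$ is \emph{reduced} if it contains no two distinct points $x$ and $\lambda x$ with $\lambda\in\Gamma$. When $\Gamma=\{1\}$, the whole of $\Omega$ is reduced.

\begin{theorem}[Networks without biases]\label{thm:nobias}
Let $\beta=0$ and $L\ge3$, let $\s$ be non-polynomial, and let $S$ be reduced.
\begin{enumerate}[(a)]
\item $\Theta^{(L)}$ is integrally strictly positive definite on $S$.
\item If $\Gamma$ does not contain $(0,\infty)$, then the conclusion of Theorem~\ref{thm:bias}(b) holds for every compact $C\subset S\setminus\{0\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
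If $\s$ is bounded and not identically zero on $(-\infty,0)$, then $\Gamma\subset\{\pm1\}$ (Lemma~\ref{lem:group}). Hence $\Gamma=\{1\}$ for GELU, SiLU, Mish, ELU, SELU, softplus and the sigmoid, and their NTK is positive on all of $\Omega$. For $\tanh$ only antipodal pairs are excluded. The hypothesis $L\ge3$ cannot be weakened, as we will see in Section~\ref{sec:warm}.
\end{remark}

Some scaling symmetries do not survive composition. The next theorem says which ones are true obstructions.

\begin{theorem}[When biases can be dropped]\label{thm:class}
Let $\beta=0$ and $L\geq3$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\Theta^{(L)}$ is strictly positive definite on $\Omega$.
\item $\Theta^{(L)}$ is integrally strictly positive definite on $\Omega$.
\item $\s$ is not a polynomial and one of the following holds:
\begin{itemize}
\item $\Gamma=\{1\}$;
\item $\Gamma$ is generated by a single $\lambda$ with $|\lambda|>1$, the exponent $\alpha=\log|\chi(\lambda)|/\log|\lambda|$ is irrational and, in case $L=3$, the dilates $t\mapsto\s(at)$ span a space of infinite dimension.
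\end{itemize}
\end{enumerate}
\end{theorem}

\begin{remark}
The distinction between $L=3$ and $L\ge4$ does occur. Let $\s(t)=t^{\sqrt2}(2+\cos\log t)$ for $t>0$, and $\s(t)=0$ for $t\le0$. Then $\Gamma=e^{2\pi\mathbb Z}$, $\alpha=\sqrt2$, and the dilates span a space of dimension six. So positivity begins exactly at $L=4$. Strict positive definiteness at the remaining depth $L=2$ is characterized in Proposition~\ref{prop:shallow}.
\end{remark}

These results depend on an approximation theorem, which needs no growth or differentiability assumption.

\begin{theorem}[Universal approximation without biases]\label{thm:approx}
Let $\beta=0$ and $L\ge3$, and let $\s$ be continuous and non-polynomial. If a finite signed measure of bounded support is carried by a reduced set and annihilates $\F_L$, then it is zero. In particular, $\F_L$ is dense in $C(S)$ for every compact reduced set $S$.
\end{theorem}

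For instance, networks with two hidden layers and no biases are dense in $C(\R^n)$, for locally uniform convergence, if and only if $\s$ is not a polynomial, $\s$ is not even, and $\s(0)\ne0$. These conditions are clearly necessary, and by Lemma~\ref{lem:group} they give $\Gamma=\{1\}$.

\subsection{Related work}

Positivity was first proved in \cite{Jacot} for inputs on a sphere, and then in \cite{Du} for analytic activations and non-parallel inputs. The paper \cite{CCMO} is our starting point. Its main theorem is the finitely supported case of Theorem~\ref{thm:bias}(a). For $L\ge3$, Theorem~\ref{thm:nobias} replaces its hypothesis ``$x_j\ne\lambda x_i$ for all $\lambda$'' by ``$x_j\ne\lambda x_i$ for all $\lambda\in\Gamma$''. As in these works, we obtain positivity from $\Sigma^{(L)}$ by an induction over the layers.

Later, Holzm\"uller and Sch\"olpple \cite{HS} described the reproducing kernel Hilbert spaces of these kernels on the sphere, with and without biases, for activations that are smooth away from zero. On a sphere the only proportional pairs are antipodal. Lyu \cite{Lyu} proved positivity for differential constraints and for compactly supported signed measures, for one hidden layer with biases and an analytic activation. For measures, his argument uses the approximation theorem of Leshno, Lin, Pinkus and Schocken \cite{LLPS}. Theorem~\ref{thm:bias}(a) for bounded supports uses it too, and there our contribution is the passage to all depths and activations. That theorem requires biases. Without them, ReLU networks with two hidden layers are known to approximate the positively homogeneous functions \cite{BHK}.

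Lower bounds for the smallest eigenvalue, for particular classes of activations or for normalized or random data, appear in \cite{OS,PSG,NMM,KMM}. For ReLU they are much stronger than \eqref{eq:bound}, whose merit is its generality. We borrow from \cite{OS,NMM} the use of Hermite expansions and tensor powers. Celli \cite{Celli} bounds the determinant of the deep covariance in terms of the smallest eigenvalue at the first hidden layer, under a non-vanishing condition on Gaussian averages of $\dot\s$.

Our analytic tools also have predecessors. For $\tau(t)=|t|^p$, Theorem~\ref{thm:ridge} below is a form of the Plotkin--Rudin equimeasurability theorem \cite{Rudin}, and Fourier methods for such problems are classical \cite{Koldobsky}. Theorem~\ref{thm:dilates} is in the spirit of Schwartz's theory of mean-periodic functions \cite{Schwartz}, and we deduce it from Nyman's Tauberian theorem \cite{Nyman}. Finally, Stone--Weierstrass theorems for spaces that are closed under composition with $\s$ \cite{dLK,Briem} correspond to networks of unbounded depth, whereas Theorem~\ref{thm:approx} uses two compositions.

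\subsection{Paper overview}

Section~\ref{sec:warm} deals with finite training sets. It shows why one hidden layer is not enough and why a second one helps. Section~\ref{sec:functions} contains no probability: it establishes two properties of non-polynomial functions and deduces Theorem~\ref{thm:approx}. Section~\ref{sec:general} transfers these results to the kernels and proves Theorems~\ref{thm:bias}--\ref{thm:class}.

\section{Positivity I: a warm-up with finite training sets}\label{sec:warm}

We first record a consequence of \eqref{eq:standing}. If $|m|\le A$, $0<q\le A$ and $|t|\ge2A+2\sqrt A$, then the density of $m+\sqrt qZ$ at $t$ is at most $(2\pi A)^{-1/2}e^{-t^2/(8A)}$. Therefore
\begin{equation}\label{eq:UI}
\big\{\s(m+\sqrt qZ)^2:\ |m|\le A,\ 0\le q\le A\big\}\quad\text{is uniformly integrable for every }A .
\end{equation}
It follows that $\E\,\s(m+\sqrt qZ)$ is continuous in $(m,q)\in\R\times[0,\infty)$, and that the kernels $\hS^{(\ell)}$ and $\Sigma^{(\ell)}$ are continuous.

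On a finite set, positivity is the same as interpolation.

\begin{lemma}\label{lem:range}
For every finite $X$ and every $\ell\geq1$, both $\Theta^{(\ell)}_X$ and $\hS^{(\ell)}_X$ have range $\F_\ell|_X$.
\end{lemma}

\begin{proof}
This is clear for $\ell=1$. Assume it for $\ell$ and put $V=\F_\ell|_X$. The centered Gaussian vector $Y$ with covariance $\hS^{(\ell)}_X$ has support $V$. So the null spaces of $\hS^{(\ell+1)}_X$ and $\Sigma^{(\ell+1)}_X$ both consist of the $u$ with $\beta\sum u_i=0$ and $\sum u_i\s(y_i)=0$ for all $y\in V$. These are the vectors orthogonal to $\F_{\ell+1}|_X$. Every null vector of $\Theta^{(\ell+1)}_X$ is of this kind.

Conversely, take such a $u$. Almost surely, $\s$ is differentiable at $Y_i$ for each coordinate $i$ that does not vanish identically on $V$. Differentiating along $v\in V$ gives $\sum u_iv_i\dot\s(Y_i)=0$ almost surely. Since $\Theta^{(\ell)}_X$ is a sum of matrices $vv^\intercal$ with $v\in V$, we obtain $u^\intercal\Theta_X^{(\ell+1)}u=0$.
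\end{proof}

Now let $\beta=0$ and $L=2$. GELU, SiLU and softplus all satisfy $\s(t)-\s(-t)=t$. By Lemma~\ref{lem:range}, their NTK matrix over $\{x,-x,2x,-2x\}$ has the null vector $(2,-2,-1,1)$. Relations between dilates are the only source of degeneracy at this depth.

\begin{proposition}\label{prop:shallow}
Let $\beta=0$. Then $\Theta^{(2)}$ is strictly positive definite on $\Omega$ if and only if the functions $t\mapsto\s(\lambda t)$, $\lambda\ne0$, are linearly independent.
\end{proposition}

\begin{proof}
A relation between dilates gives a null vector on points $\lambda_ix$. Conversely, assume that the dilates are independent and that $\sum u_i\s(w^\intercal x_i)=0$ for all $w$. Write the non-zero inputs as $\lambda_iv_m$, with $v_1,\dots,v_M$ pairwise non-proportional. Let $g_m(t)=\sum u_i\s(\lambda_it)$, summed over the inputs on the line $\R v_m$. Then $\sum_mg_m(w^\intercal v_m)$ is constant.

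Choose $h_1,\dots,h_M$ with $h_m^\intercal v_1=1$ for all $m$ and $h_m^\intercal v_m=0$ for $m\ge2$. Taking finite differences in $w$ with increments $sh_1,\dots,sh_M$ shows that the $M$-th difference of $g_1$ vanishes for every step $s$. Hence the continuous function $g_1$ is a polynomial of degree less than $M$ (Fr\'echet's theorem; see \cite[Section 3]{CCMO}). It is therefore annihilated by $\prod_{k=0}^{M-1}(T-2^k)$, where $Tg(t)=g(2t)$.

If some $u_i$ on the first line were non-zero, take one with $|\lambda_i|$ largest. In the resulting relation $\s(2^M\lambda_it)$ would have coefficient $u_i$, which is impossible. The same holds on every line. If $0\in X$, its coefficient then vanishes too, because $\s(0)\ne0$.
\end{proof}

The degeneracy above involves four points, and pairs behave better. We say that a linear space $V$ of functions \emph{interpolates pairs} on $S$ if $V|_X=\R^X$ for every $X\subset S$ with at most two elements.

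\begin{lemma}\label{lem:pairs}
Let $\s$ be non-constant. If $\F_\ell$ interpolates pairs on $S$, then so does $\F_{\ell+1}$. If $\beta\ne0$, then $\F_1$ interpolates pairs on $\R^n$. If $\beta=0$, then $\F_2$ interpolates pairs on every reduced set.
\end{lemma}

\begin{proof}
If $\sum u_i\s(y_i)=0$ for all $y\in\R^X$, then varying one coordinate at a time gives $u=0$. This proves the first claim, and the second is clear.

For the third, single points of $\Omega$ are immediate, and linearly independent pairs follow from the first claim. There remains $X=\{x,\lambda x\}$ with $x\neq0$ and $\lambda\ne1$. Suppose $u_1\s(t)+u_2\s(\lambda t)\equiv0$ with $u\ne0$. Then either $\lambda\in\Gamma$, or $\lambda=0$ and $\s(0)=0$. Both are excluded in a reduced set.
\end{proof}

One more layer turns pairs into arbitrary finite sets. For a positive semi-definite kernel $K$, at points where its diagonal is positive, define
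\[
s_K(x,y)=\Big(1-\frac{K(x,y)^2}{K(x,x)K(y,y)}\Big)^{1/2}.
\]

\begin{lemma}\label{lem:hermite}
Let $q_i=K(x_i,x_i)>0$ for $1\le i\le N$. For all $u\in\R^N$ and all $i$,
\[
u^\intercal K^\s_Xu\ \ge\ u_i^2\,E_N(q_i)\prod_{j\ne i}s_K(x_i,x_j)^2 .
\]
\end{lemma}

\begin{proof}
Choose unit vectors $\phi_j$ with $K(x_i,x_j)=\sqrt{q_iq_j}\,\langle\phi_i,\phi_j\rangle$. Let $a_k(q)$ be the coefficients of $\s(\sqrt q\,\cdot)$ in the orthonormal Hermite basis, so that $E_N(q)=\sum_{k\ge N-1}a_k(q)^2$. Mehler's formula gives
\[
u^\intercal K^\s_Xu=\sum_{k\ge0}\Big\|\sum_ju_ja_k(q_j)\phi_j^{\otimes k}\Big\|^2 .
\]
We may assume $s_K(x_i,x_j)>0$ for $j\ne i$. Let $v_j$ be a unit vector orthogonal to $\phi_j$ with $\langle v_j,\phi_i\rangle=s_K(x_i,x_j)$. For $k\ge N-1$, pair the $k$-th tensor with the unit tensor $\phi_i^{\otimes(k-N+1)}\otimes\bigotimes_{j\ne i}v_j$. The result is $u_ia_k(q_i)\prod_{j\ne i}s_K(x_i,x_j)$. Apply Cauchy--Schwarz and sum over $k$.
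\end{proof}

Lemmas~\ref{lem:range}--\ref{lem:hermite} already prove Theorem~\ref{thm:nobias}(a) for finite sets. They also reduce \eqref{eq:bound} to an estimate for pairs. Write $q_\ell(x)=\hS^{(\ell)}(x,x)$ and $s_\ell=s_{\hS^{(\ell)}}$.

\begin{proposition}[Quantitative induction step]\label{prop:step}
Let $\s$ be non-polynomial and let $C$ be compact, with $0\notin C$ if $\beta=0$. Suppose that $s_\ell(x,y)\ge c_0|x-y|$ on $C\times C$ for some $c_0>0$. Then, for every $L>\ell$, there are $c,q>0$ such that \eqref{eq:bound} holds for all finite $X\subset C$.
\end{proposition}

\begin{proof}
Each $q_k$ is continuous and positive on $C$. Comparing Gaussian densities gives
\begin{equation}\label{eq:mono}
E_N(q')\ge\sqrt{q/q'}\,E_N(q)\qquad\text{for }q'\ge q>0 .
\end{equation}
By Lemma~\ref{lem:hermite} with $N=2$,
\[
q_{k+1}(x)\,s_{k+1}(x,y)^2=\min_t\,(1,t)\,\hS^{(k+1)}_{\{x,y\}}(1,t)^\intercal\ge\rho_W^2\,E_2(q_k(x))\,s_k(x,y)^2 .
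\]
Hence $s_{L-1}(x,y)\ge c_1|x-y|$ on $C\times C$ for some $c_1>0$. Given a unit vector $u\in\R^N$, apply Lemma~\ref{lem:hermite} to $K=\hS^{(L-1)}$ and an index with $u_i^2\ge1/N\ge2^{-N}$. Together with \eqref{eq:mono}, this gives \eqref{eq:bound} with $q=\min_Cq_{L-1}$.
\end{proof}

\begin{proposition}[Sharpness]\label{prop:sharp}
Suppose that $\s$ is smooth and that all its derivatives have polynomial growth. For every ball, every $L$ and every $N$, there is $A$ such that all collinear sets $X$ of $N$ points in the ball satisfy
\[
\lambda_{\min}\big(\Theta^{(L)}_X\big)\le A\,\min_i\prod_{j\ne i}|x_i-x_j|^2 .
\]
\end{proposition}

\begin{proof}
Let $g\in\{\s,\dot\s\}$, and regard $\E\,g(U)g(V)$ as a function of the covariance matrix $M$ of a centered Gaussian pair. By Gaussian integration by parts, its derivatives at positive definite $M$ are expectations of products of derivatives of $g$. They extend continuously to singular $M$. Replacing $M$ by $M+\varepsilon I$ and letting $\varepsilon\to0$, we see that $K^g$ is smooth whenever $K$ is. So $\Theta^{(L)}$ is smooth.

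Write $x_i=x_0+t_iv$ with $|v|=1$, and let $u_i=\prod_{j\ne i}(t_i-t_j)^{-1}$. Then $u^\intercal\Theta^{(L)}_Xu$ is a divided difference, of order $N-1$ in each variable, of $\Theta^{(L)}(x_0+tv,x_0+t'v)$. It is therefore bounded independently of $X$. Divide by $|u|^2\ge\max_iu_i^2$.
\end{proof}

\section{Two properties of non-polynomial functions}\label{sec:functions}

Lemma~\ref{lem:hermite} eliminates the points one at a time, as do the finite differences of \cite{CCMO}. General measures need another argument. For functions of polynomial growth, the Fourier transform provides one.

\begin{theorem}\label{thm:ridge}
Let $\tau:\R\to\C$ be a Borel function with $|\tau(t)|\le A(1+|t|)^p$ that is not almost everywhere equal to a polynomial. Let $\mu$ be a finite signed measure carried by a Borel set $S\subset\R^n$. Let $V$ be a linear space of real continuous functions on $\R^n$ that interpolates pairs on $S$ and whose elements have finite moments of all orders under $|\mu|$. If $\int\tau(f)\,d\mu=0$ for all $f\in V$, then $\mu=0$.
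\end{theorem}

\begin{proof}
The Fourier transform of the tempered distribution $\tau$ is not supported in $\{0\}$. So there is a Schwartz function $\varphi$ with $\hat\varphi\in C_c^\infty(\R\setminus\{0\})$ and $\int\tau\varphi\ne0$. The function
\[
\Psi(y)=\int\tau(yt)\varphi(t)\,dt=\frac1{|y|}\int\tau(t)\varphi(t/y)\,dt,\qquad y\ne0,
\]
is continuous, is bounded by a multiple of $(1+|y|)^p$, and satisfies $\Psi(1)\ne0$.

Given $g\in C_c^\infty(\R)$, let $\Phi$ be the Schwartz function on $\R^2$ with $\hat\Phi(y,z)=\hat\varphi(y)g(z/y)$. Consider the image of the measure $\Phi(\theta)d\theta$ under $\theta\mapsto\theta_1y+\theta_2z$. Its Fourier transform is $\xi\mapsto\hat\Phi(\xi y,\xi z)$, which vanishes if $y=0$ and equals $\hat\varphi(\xi y)g(z/y)$ otherwise. In the second case the image is thus $g(z/y)$ times the image of $\varphi(t)dt$ under $t\mapsto yt$. Consequently
\[
\int_{\R^2}\tau(\theta_1y+\theta_2z)\,\Phi(\theta)\,d\theta=
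\begin{cases}\Psi(y)\,g(z/y),&y\ne0,\\0,&y=0.\end{cases}
\]

Fix $f_0\in V$. Let $U=S\cap\{f_0\ne0\}$, and let $\nu$ be the finite complex measure $\Psi(f_0)\mu$ on $U$. For $f\in V$, put $(y,z)=(f_0(x),f(x))$ above and integrate against $\mu$. By Fubini's theorem and the hypothesis, $\int g(f/f_0)\,d\nu=0$ for all $g$. So the image of $\nu$ under $f/f_0$ is zero, and
\[
\int e^{if/f_0}\,d\nu=0\qquad\text{for all }f\in V.
\]
These exponentials span a unital, self-adjoint algebra of bounded continuous functions on $U$. It separates points, because $V$ interpolates pairs.

Let $C\subset U$ be compact and let $h:C\to[-1,1]$ be continuous. By the Stone--Weierstrass theorem, $h$ is a uniform limit on $C$ of real elements $a$ of the algebra. The truncation of $a$ to $[-1,1]$ is a uniform limit on $U$ of polynomials in $a$, so $\nu$ annihilates it. Thus $|\int_Ch\,d\nu|\le|\nu|(U\setminus C)$, and inner regularity gives $\nu=0$.

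Finally, for $x\in S$ choose $f_0$ with $f_0(x)=1$. Then $\Psi(f_0)\ne0$ near $x$, so $|\mu|$ vanishes on a neighborhood of $x$. Countably many such neighborhoods cover $S$.
\end{proof}

An activation may grow too fast for this theorem. We will then replace it by a function that its dilates generate. Let $D(\s)$ be the space of locally bounded Borel functions $\tau:\R\to\C$ with the following property: for every finite signed measure $\nu$ on $\R$ of bounded support,
\[
\int\s(at)\,d\nu(t)=0\ \text{ for all }a\in\R\qquad\Longrightarrow\qquad\int\tau\,d\nu=0 .
\]

\begin{theorem}\label{thm:dilates}
Let $\s$ be continuous and non-polynomial, with $\s(0)=0$. At least one of the following holds.
\begin{enumerate}[(i)]
\item $D(\s)$ contains a function of polynomial growth that is not almost everywhere equal to a polynomial.
\item There is an infinite set $\Lambda$ of positive integers with $t^k\in D(\s)$ for all $k\in\Lambda$. It contains an even number if and only if $\s$ is not odd, and an odd number if and only if $\s$ is not even.
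\end{enumerate}
\end{theorem}

The proof uses the complex convolution algebra $\mathcal A=L^1(0,\infty)$. Its characters are the Laplace transforms $k\mapsto\tilde k(s)=\int_0^\infty k(v)e^{-sv}dv$ with $\Re s\ge0$. The \emph{hull} of an ideal is the set of such $s$ at which the transforms of all its elements vanish. We need the following result \cite{Nyman}, \cite[Section 4.7]{Dales}.

\medskip\noindent\textbf{Nyman's theorem.} \emph{A closed ideal of $\mathcal A$ equals $\mathcal A$ if its hull is empty and it contains a function whose support contains $0$.}

\begin{lemma}\label{lem:renewal}
Let $\tau:[0,\infty)\to\R$ be continuous and not of polynomial growth. There is an unbounded set $\mathcal Z\subset\{\Re s\ge0\}$ with the following property. If $\nu$ is a finite signed measure on an interval $(0,R]$ and $\int\tau(at)\,d\nu(t)=0$ for all $a>0$, then $\int t^s\,d\nu(t)=0$ for all $s\in\mathcal Z$.
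\end{lemma}

\begin{proof}
Since $\tau$ is bounded on bounded sets,
\[
J=\Big\{k\in\mathcal A:\ \int_0^\infty\tau(ae^{-v})k(v)\,dv=0\text{ for all }a>0\Big\}
\]
is a closed ideal. Let $\mathcal Z$ be its hull. Given $\nu$ as in the statement, convolve its image under $t\mapsto\log(R/t)$ with $e^{-v}\in\mathcal A$. The result belongs to $J$ and has Laplace transform $R^{-s}(1+s)^{-1}\int t^sd\nu$. So $\mathcal Z$ has the stated property.

Suppose that $\mathcal Z$ is bounded. Then $J\neq\{0\}$. If $k\in J$ vanishes on $(0,d)$, then $k(\cdot+d)\in J$. Hence $J$ contains a function whose support contains $0$.

In the unitization of $\mathcal A/J$, the class of $e^{-v}$ has spectrum $\{0\}\cup\{(1+s)^{-1}:s\in\mathcal Z\}$, in which $0$ is isolated. The Riesz idempotent of the non-zero part of the spectrum lies in $\mathcal A/J$. So there is $k_0\in\mathcal A$ with
\[
k_0-k_0*k_0\in J,\qquad\tilde k_0=1\ \text{ on }\mathcal Z .
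\]
The closed ideal $\{k:k-k*k_0\in J\}$ contains $J$ and $k_0$, so its hull is empty. By Nyman's theorem it is all of $\mathcal A$. Put $\psi(a)=\tau(a)-\int_0^\infty\tau(ae^{-v})k_0(v)dv$. We have shown that $\int_0^\infty\psi(ae^{-v})k(v)dv=0$ for all $k\in\mathcal A$ and $a>0$. As $\psi$ is continuous, it vanishes:
\[
\tau(a)=\int_0^\infty\tau(ae^{-v})k_0(v)\,dv\qquad\text{for all }a>0 .
\]

Choose $p>0$ with $\int|k_0(v)|e^{-pv}dv\le1/2$. Let $m=\max_{[0,1]}|\tau|$ and $M_R=\max_{1\le a\le R}|\tau(a)|a^{-p}$. For $1\le a\le R$ we have $|\tau(ae^{-v})|\le m+M_Ra^pe^{-pv}$, and so $M_R\le m\|k_0\|_1+M_R/2$. Thus $M_R$ is bounded as $R\to\infty$, contrary to the hypothesis on $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dilates}]
Assume that (i) fails. Let $\s_0$ and $\s_1$ be the even and odd parts of $\s$. They vanish at $0$, and their dilates belong to $D(\s)$. Consider each $\epsilon\in\{0,1\}$ with $\s_\epsilon\neq0$.

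If $\s_\epsilon$ has polynomial growth, then it is a polynomial, since (i) fails. Each of its monomials is a linear combination of its dilates. So $t^k\in D(\s)$ for some $k\ge1$ of parity $\epsilon$.

Otherwise, apply Lemma~\ref{lem:renewal} to $\s_\epsilon|_{[0,\infty)}$. Let $\nu$ have bounded support and annihilate the dilates of $\s$. The image under $t\mapsto|t|$ of $\sgn(t)^\epsilon\nu|_{\R\setminus\{0\}}$ annihilates the positive dilates of $\s_\epsilon$. Hence, for each $s\in\mathcal Z$, the function $\sgn(t)^\epsilon|t|^s$, with value $0$ at $t=0$, belongs to $D(\s)$. Since (i) fails, $s$ must be a non-negative integer of parity $\epsilon$. As $\mathcal Z$ is unbounded, $t^k\in D(\s)$ for infinitely many $k\geq1$ of parity $\epsilon$.

The second case occurs for some $\epsilon$, because $\s$ is not a polynomial. The exponents found form the set $\Lambda$.
\end{proof}

The set $\Lambda$ may be very sparse. The second hidden layer compensates for this by producing long arithmetic progressions of exponents. We will use two classical results.
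\begin{itemize}
\item If $\s$ is continuous and non-polynomial, the functions $\s(at+b)$ span a dense subspace of $C[-R,R]$ for every $R$ \cite{LLPS}.
\item (M\"untz) If $M$ is a set of positive integers with $\sum_{m\in M}1/m=\infty$, the powers $t^m$, $m\in M$, span a dense subspace of $\{g\in C[0,R]:g(0)=0\}$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $\mu$ have bounded support, be carried by a reduced set $S$, and annihilate $\F_L$. By Lemma~\ref{lem:pairs}, $\F_{L-1}$ interpolates pairs on $S$.

\emph{Case 1: $\s(0)\ne0$.} Then $\F_{L-1}$ contains the constants. For $f\in\F_{L-1}$, the image measure $f_*\mu$ annihilates all functions $\s(at+b)$, so it is zero. Theorem~\ref{thm:ridge} with $\tau(t)=e^{it}$ gives $\mu=0$.

\emph{Case 2: $\s(0)=0$ and Theorem~\ref{thm:dilates}(i) holds.} Let $\tau\in D(\s)$ be the function it provides. For $f\in\F_{L-1}$, the measure $f_*\mu$ annihilates the dilates of $\s$, so $\int\tau(f)d\mu=0$. Theorem~\ref{thm:ridge} gives $\mu=0$.

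\emph{Case 3: $\s(0)=0$ and Theorem~\ref{thm:dilates}(ii) holds.} Let $V_\ell$ be the closure of $\F_\ell$ for locally uniform convergence, so that $\s\circ f\in V_{\ell+1}$ for $f\in V_\ell$. As in Case 2, a compactly supported measure that annihilates $V_{\ell+1}$ annihilates $f^k$ for all $f\in V_\ell$ and $k\in\Lambda$. By the Hahn--Banach theorem,
\begin{equation}\label{eq:powers}
f\in V_\ell,\ k\in\Lambda\quad\Longrightarrow\quad f^k\in V_{\ell+1}.
\end{equation}

Choose $k_1<k_2$ in $\Lambda$, of different parities if possible. Fix $w$ and write $t=w^\intercal x$. Suppose that $t^{k_1},t^{k_2}\in V_\ell$, which is true for $\ell=2$ by \eqref{eq:powers}. Then $(t^{k_1}+\zeta t^{k_2})^k\in V_{\ell+1}$ for all $\zeta\in\R$ and $k\in\Lambda$. Taking coefficients in $\zeta$ gives
\[
t^{\,kk_1+j(k_2-k_1)}\in V_{\ell+1}\qquad(k\in\Lambda,\ 0\le j\le k).
\]
Fix a parity that occurs in $\Lambda$. For each $k$, at least $k/2$ of these exponents have that parity. They lie in $[kk_1,kk_2]$, so their reciprocals add up to at least $1/(2k_2)$. Infinitely many of these intervals are pairwise disjoint. By M\"untz's theorem, $V_{\ell+1}$ contains $g(t)$ for every continuous $g$ of that parity with $g(0)=0$. In particular it contains $t^{k_1}$ and $t^{k_2}$, and by induction the conclusion holds for $V_L$.

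Let $\check\mu$ be the image of $\mu$ under $x\mapsto-x$. If $\s$ is not even, then $\mu$ annihilates every $\sin(w^\intercal x)$, so $\mu=\check\mu$. If $\s$ is not odd, then $\mu$ annihilates every $1-\cos(w^\intercal x)$. So $\mu+\check\mu$ is a multiple of $\delta_0$, and $\mu=-\check\mu$ because $0\notin S$. If both identities hold, then $\mu=0$. Otherwise $\s$ is even or odd, so $-1\in\Gamma$ and $S\cap(-S)=\emptyset$. Then $\mu$ and $\check\mu$ are mutually singular, and either identity alone gives $\mu=0$.

The density statement follows from the Hahn--Banach theorem.
\end{proof}

\begin{remark}\label{rem:bias}
Case 1 uses only that $\F_{L-1}$ contains the constants and interpolates pairs. So it also gives the classical statement for $\beta\ne0$ and $L\ge2$: no non-zero measure of bounded support annihilates $\F_L$.
\end{remark}

\section{Positivity II: general measures}\label{sec:general}

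We now return to the kernels. Call an admissible measure $\mu$ \emph{null at depth $\ell$} if $\iint\hS^{(\ell)}d\mu\,d\mu=0$. For $\ell\ge2$ this is equivalent to $\iint\Sigma^{(\ell)}d\mu\,d\mu=0$. These integrals converge, because $q_\ell$ is continuous and has polynomial growth whenever $\s$ does.

\begin{lemma}\label{lem:reduce}
Let $L\geq2$. If $S$ carries no non-zero measure that is null at depth $L$, then $\Theta^{(L)}$ is integrally strictly positive definite on $S$.
\end{lemma}

\begin{proof}
The kernel $K=\Theta^{(L)}-\Sigma^{(L)}$ is Borel and positive semi-definite. It suffices to show that $\iint K\,d\mu\,d\mu\ge0$ when $\int K(x,x)^{1/2}d|\mu|<\infty$. By dominated convergence and scaling, we may assume that $|\mu|$ is a probability measure carried by a set on which $K(x,x)$ is bounded. Sample $x_1,\dots,x_m$ independently from $|\mu|$ and put $u_i=\frac{d\mu}{d|\mu|}(x_i)$. Then
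\[
0\le\E\sum_{i,j}u_iu_jK(x_i,x_j)=m\int K(x,x)\,d|\mu|+m(m-1)\iint K\,d\mu\,d\mu .
\]
Divide by $m^2$ and let $m\to\infty$.
\end{proof}

Let $H_\ell$ be the reproducing kernel Hilbert space of $\hS^{(\ell)}$. It is separable, and its elements are continuous and satisfy $|h|\le\|h\|\sqrt{q_\ell}$. An admissible measure is null at depth $\ell$ exactly when it annihilates $H_\ell$. By Lemma~\ref{lem:range},
\begin{equation}\label{eq:HX}
H_\ell|_X=\F_\ell|_X\qquad\text{for every finite }X .
\end{equation}

\begin{remark}
Under the hypothesis of Lemma~\ref{lem:reduce}, $H_L$ is dense in the continuous functions on every compact subset of $S$. It is contained in the Hilbert space of $\Theta^{(L)}$, since a multiple of $\Theta^{(L)}$ dominates $\hS^{(L)}$. We always prove integral positivity by checking this hypothesis. So in each case the NTK also has the universal approximation property of \cite{MXZ}.
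\end{remark}

On a finite set, one passes from an almost sure identity to a deterministic one because a Gaussian vector has full support in the range of its covariance. Our Gaussian processes need not have continuous paths, so we use conditioning instead.

\begin{proposition}\label{prop:transfer}
Let $\mu$ be null at depth $\ell+1$. Then $\int\s(h)\,d\mu=0$ for all $h\in H_\ell$. If $\mu$ has bounded support, then it annihilates $\F_{\ell+1}$.
\end{proposition}

\begin{proof}
Choose an orthonormal basis $(e_j)$ of $H_\ell$ with $h=\|h\|e_1$. With independent standard Gaussians $Z_j$, the process $G(x)=\sum_jZ_je_j(x)$ has covariance $\hS^{(\ell)}$. For each $A$, the quantity
\[
\sup\big\{\E\,\s(a+\sqrt rZ)^2:\ |a|\le A\sqrt{q_\ell(x)},\ 0\le r\le q_\ell(x)\big\}
\]
is locally bounded in $x$ by \eqref{eq:UI}, and has polynomial growth if $\s$ does. This justifies the integrations and the uses of dominated convergence below.

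The map $x\mapsto\s(G(x))$ is continuous into $L^2$. The Bochner integral $Y=\int\s(G(x))\,d\mu(x)$ satisfies $\E Y^2=\iint(\hS^{(\ell)})^\s d\mu\,d\mu=0$. Put $r_m=\sum_{j>m}e_j^2$. The conditional expectation of $Y$ given $(Z_1,\dots,Z_m)=z$ is
\[
\int\E\,\s\Big(\sum_{j\le m}z_je_j(x)+\sqrt{r_m(x)}\,Z\Big)\,d\mu(x).
\]
This is continuous in $z$ and vanishes almost everywhere, hence everywhere. Take $z=(\|h\|,0,\dots,0)$ and let $m$ increase to $\dim H_\ell$. Since $r_m\to0$ pointwise, we obtain $\int\s(h)\,d\mu=0$.

For the last claim we show by induction that measures of bounded support which are null at depth $\ell$ annihilate $\F_\ell$. This is clear for $\ell=1$. If it holds for $\ell$, then by the Hahn--Banach theorem every $f\in\F_\ell$ is a locally uniform limit of elements of $H_\ell$. So if $\mu$ has bounded support and is null at depth $\ell+1$, the first part gives $\int\s(f)\,d\mu=0$. Also $\beta\mu(\R^n)=0$, by the recurrence for $\hS^{(\ell+1)}$. Hence $\mu$ annihilates $\F_{\ell+1}$.
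\end{proof}

\begin{corollary}\label{cor:tempered}
Let $\s$ be non-polynomial and of polynomial growth. If $\F_{L-1}$ interpolates pairs on a Borel set $S$, then $S$ carries no non-zero measure that is null at depth $L$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:transfer} and \eqref{eq:HX}, Theorem~\ref{thm:ridge} applies with $\tau=\s$ and $V=H_{L-1}$.
\end{proof}

\subsection{Networks with biases}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
(a) Let $\mu$ be null at depth $L$. If it has bounded support, then it vanishes by Proposition~\ref{prop:transfer} and Remark~\ref{rem:bias}. Otherwise $\s$ has polynomial growth, and $\mu$ vanishes by Lemma~\ref{lem:pairs} and Corollary~\ref{cor:tempered}. Now apply Lemma~\ref{lem:reduce}.

(b) Write $\hS^{(1)}(x,y)=a\,x^\intercal y+b$ with $a,b>0$. Then
\[
q_1(x)q_1(y)\,s_1(x,y)^2=a^2\big(|x|^2|y|^2-(x^\intercal y)^2\big)+ab\,|x-y|^2\ge ab\,|x-y|^2 .
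\]
So Proposition~\ref{prop:step} applies with $\ell=1$.
\end{proof}

\subsection{Networks without biases}

From now on $\beta=0$. Then $s_1$ vanishes on proportional inputs, so the induction has to start at the second layer.

\begin{lemma}\label{lem:lipschitz}
Suppose that $\s$ is non-constant and that $\Gamma$ does not contain $(0,\infty)$. If $C$ is compact and reduced, and $0\notin C$, then $s_2(x,y)\ge c_0|x-y|$ on $C\times C$ for some $c_0>0$.
\end{lemma}

\begin{proof}
Let $\phi(x)$ be the function $w\mapsto\s(w^\intercal x)$, in the $L^2$ space of the Gaussian measure with covariance $\rho_W^2I/n$. Then
\[
s_2(x,y)=\min_t\|\phi(y)-t\phi(x)\|\,/\,\|\phi(y)\|.
\]
This function is continuous on $C\times C$. It is positive off the diagonal by Lemmas~\ref{lem:range} and~\ref{lem:pairs}. So if the claim fails, there are $x_m\ne y_m$ converging to some $x_0\in C$, and numbers $t_m$, such that with $\delta_m=|y_m-x_m|$,
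\[
\|\phi(y_m)-t_m\phi(x_m)\|=o(\delta_m),\qquad(y_m-x_m)/\delta_m\to v .
\]

For $\psi\in C_c^\infty(\R^n)$ put $F_\psi(x)=\int\s(w^\intercal x)\psi(w)\,dw$. This is a bounded linear functional of $\phi(x)$. It is smooth for $x\ne0$, as one sees by using $w^\intercal x$ as one of the variables of integration. We have
\[
F_\psi(y_m)-F_\psi(x_m)-(t_m-1)F_\psi(x_m)=o(\delta_m).
\]
Choosing $\psi$ with $F_\psi(x_0)\ne0$ shows that $(t_m-1)/\delta_m$ has a finite limit $A$. Hence $\partial_vF_\psi(x_0)=AF_\psi(x_0)$ for all $\psi$. In other words, as distributions in $w$,
\[
(w^\intercal v)\,\s'(w^\intercal x_0)=A\,\s(w^\intercal x_0),
\]
where $\s'$ is the distributional derivative.

If $v$ is not parallel to $x_0$, differentiate in a direction orthogonal to $x_0$ but not to $v$. This gives $\s'=0$, which is excluded. If $v$ is parallel to $x_0$, then $t\s'(t)=A'\s(t)$ for a constant $A'$. So $\s$ is a multiple of $|t|^{A'}$ on each open half-line, and $\Gamma\supset(0,\infty)$. This is also excluded.
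\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nobias}]
(a) Let $\mu$ be null at depth $L$ and carried by $S$. If it has bounded support, then it vanishes by Proposition~\ref{prop:transfer} and Theorem~\ref{thm:approx}. Otherwise it vanishes by Lemma~\ref{lem:pairs} and Corollary~\ref{cor:tempered}, since $L-1\ge2$. Now apply Lemma~\ref{lem:reduce}.

(b) Combine Lemma~\ref{lem:lipschitz} with Proposition~\ref{prop:step} for $\ell=2$.
\end{proof}

It remains to examine the activations that do have symmetries.

\begin{lemma}\label{lem:group}
Let $\s$ be continuous and non-constant. Then $\Gamma=\{1\}$, or $-1\in\Gamma$, or $\Gamma\supset(0,\infty)$, or $\Gamma$ is generated by a single number of modulus greater than $1$. If $\lambda\in\Gamma$ and $|\lambda|>1$, then $|\chi(\lambda)|>1$, $\s(0)=0$, and $\s$ has polynomial growth. In that case $\s$ is either zero or unbounded on each of $(-\infty,0)$ and $(0,\infty)$.
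\end{lemma}

\begin{proof}
If $\s(t_0)\neq0$, then $\chi(\lambda)=\s(\lambda t_0)/\s(t_0)$. So $\Gamma$ is a closed subgroup of $\R^*=\R\setminus\{0\}$ and $\chi:\Gamma\to\R^*$ is a homomorphism. If $-1\notin\Gamma$, the absolute value maps $\Gamma$ injectively onto a closed subgroup of $(0,\infty)$. This subgroup is trivial, infinite cyclic, or everything. In the last case, taking squares gives $\Gamma\supset(0,\infty)$.

Let $\lambda\in\Gamma$ with $|\lambda|>1$. For all $j\in\mathbb Z$ we have $\s(t)=\chi(\lambda)^{2j}\s(\lambda^{-2j}t)$. If $|\chi(\lambda)|\le1$, letting $j\to\infty$ would make $\s$ constant. So $|\chi(\lambda)|>1$, and the remaining claims follow from the same identity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Clearly (ii) implies (i). When $\Gamma$ is generated by $\lambda$ with $|\lambda|>1$, we write $\kappa=\chi(\lambda)$, so that $|\kappa|=|\lambda|^\alpha$ with $\alpha>0$. By the definition of $\F_2$ and \eqref{eq:HX},
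\begin{equation}\label{eq:equiv}
f(\lambda^jx)=\kappa^jf(x)\qquad(f\in\F_2\cup H_2,\ j\in\mathbb Z).
\end{equation}

\emph{(i) implies (iii).} Suppose that (iii) fails. By Lemma~\ref{lem:range}, it suffices to find a non-trivial linear relation among the values of $\F_L$ at finitely many points of $\Omega$. By Lemma~\ref{lem:group}, the following cases are exhaustive.
\begin{itemize}
\item If $\s$ is a polynomial, then $\F_L$ has finite dimension.
\item If $-1\in\Gamma$, then $\s$ is even or odd, and every $f\in\F_L$ has the same parity as $\s$.
\item Suppose that $\Gamma\supset(0,\infty)$, or that $\Gamma$ is generated by $\lambda$ and $\alpha=p/r$ with $p,r$ positive integers. Put $\lambda_1=2$ in the first case and $\lambda_1=\lambda^{2r^{L-1}}$ in the second. The recursion $\lambda_{\ell+1}=\chi(\lambda_\ell)$ stays in $\Gamma$ up to the index $L$; in the second case $\lambda_\ell=\lambda^{2p^{\ell-1}r^{L-\ell}}$. By induction, $f(\lambda_1x)=\lambda_\ell f(x)$ for all $f\in\F_\ell$ and $\ell\le L$.
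\item Suppose that $\Gamma$ is generated by $\lambda$, that $L=3$, and that the dilates of $\s$ span a space of finite dimension. Then there is a non-trivial finite relation $\sum_ju_j\s(\kappa^jt)\equiv0$. By \eqref{eq:equiv}, $\sum_ju_jf(\lambda^jx)=0$ for all $f\in\F_3$.
\end{itemize}

\emph{(iii) implies (ii).} If $\Gamma=\{1\}$, this is Theorem~\ref{thm:nobias}(a). So let $\Gamma$ be generated by $\lambda$, with $\alpha$ irrational. Then $\s$ has polynomial growth and $\Omega=\R^n\setminus\{0\}$. Let $\mu$ be null at depth $L$ and carried by $\Omega$. By Lemma~\ref{lem:reduce}, it suffices to show that $\mu=0$.

Suppose first that $L\ge4$. We claim that $\F_3$ interpolates pairs on $\Omega$. By Lemma~\ref{lem:pairs}, only the pairs $\{x,\lambda^jx\}$ with $j\ne0$ need checking. By \eqref{eq:equiv}, a relation for $\F_3$ on such a pair would give $\kappa^j\in\Gamma$. Then $j\alpha$ would be an integer, which is impossible. So $\F_{L-1}$ interpolates pairs on $\Omega$, and Corollary~\ref{cor:tempered} gives $\mu=0$.

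Now let $L=3$. Consider the continuous homomorphisms $\omega:\R^*\to\C\setminus\{0\}$ with $\omega(\lambda)=\kappa$, extended by $\omega(0)=0$. One of them is $\omega_0(t)=|t|^{s}$, for a complex $s$ with $|\lambda|^s=\kappa$. The others are the products of $\omega_0$ with the characters of the compact group $\R^*/\Gamma$. All of them satisfy $|\omega(t)|=|t|^\alpha$, so none is a polynomial. The function $\s/\omega$ is invariant under $\Gamma$. Averaging it over a fundamental domain gives
\[
\int_{1\le|a|<|\lambda|}\s(at)\,\omega(a)^{-1}\frac{da}{|a|}=c_\omega\,\omega(t)\qquad(t\in\R),
\]
where the $c_\omega$ are, up to normalization, the Fourier coefficients of $\s/\omega_0$ on $\R^*/\Gamma$. Infinitely many $c_\omega$ are non-zero. Otherwise $\s$ would be a finite combination of the $\omega$, and its dilates would span a space of finite dimension. For each $\omega$ with $c_\omega\ne0$, Proposition~\ref{prop:transfer} and Fubini's theorem give $\int\omega(f)\,d\mu=0$ for all $f\in H_2$.

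The shell $S=\{1\le|x|<|\lambda|\}$ is reduced, and the sets $\lambda^jS$ partition $\Omega$. Define measures on $S$ by $\mu_j(B)=\mu(\lambda^jB)$. Since $|\mu|$ is finite and has all moments, $\sum_{j\in\mathbb Z}z^j\mu_j$ converges in total variation for $|z|>1$. Note that $|\omega(\kappa)|=|\kappa|^\alpha>1$. By \eqref{eq:equiv},
\[
\int_S\omega(f)\,d\Big(\sum_j\omega(\kappa)^j\mu_j\Big)=\int\omega(f)\,d\mu=0\qquad(f\in H_2).
\]
Theorem~\ref{thm:ridge}, applied on $S$ with $\tau=\omega$, gives $\sum_j\omega(\kappa)^j\mu_j=0$. Here the measure is complex, but the proof of that theorem applies to complex measures without change.

Since $\alpha$ is irrational, $\lambda^2$ and $\kappa^2$ generate a dense subgroup of $(0,\infty)$. So the value $\omega(\kappa)$ determines $\omega$ on $(0,\infty)$, and at most two of the $\omega$ share it. For each Borel set $B\subset S$, the function $\sum_j\mu_j(B)z^j$ is therefore holomorphic on $|z|>1$ and has infinitely many zeros on the circle $|z|=|\kappa|^\alpha$. It vanishes identically. Hence every $\mu_j$ is zero, and so is $\mu$.
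\end{proof}

\end{document}
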